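# The Variance Price of Curvature: Optimal Zeroth-Order Inverse Hessian-Gradient Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-aware Zeroth-Order (ZO) methods estimate the regularized Newton step $(\nabla^2F+\lambda I)^{-1}\nabla F$ from $K\ll d$ function values. We ask how small the variance of such an estimate can be at a prescribed bias, and determine the answer up to factors independent of $d$ and $K$. Let $n-1$ be the least degree of a polynomial that approximates $1/(t+\lambda)$ to within the allowed bias. Over quadratic objectives, the minimax second moment is $\Theta(d^n/K)$ for Gaussian probing directions. For arbitrary queries made in $R$ adaptive rounds, it is
$$\Theta\big((d/K)^n\,K^{\lceil (n-R)/(2R)\rceil}\big).$$
The same laws hold for every continuous matrix function. In particular, any fixed improvement on the bias of a scalar step size multiplies the cost of Gaussian probing by a factor of order $d$. The optimal Gaussian estimator extends the averaged baseline to higher cumulants, and on the first curvature term it improves on leave-one-out bias correction by a factor of order $d/K$. The lower bounds hold for all measurable estimators.

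## 1 Introduction

Random probing gives an unbiased gradient estimate from $K$ function values in dimension $d$, with second moment of order $d/K$. The same values also give an unbiased Hessian estimate (Balasubramanian & Ghadimi, 2022). Qiu et al. (2026) combine the two in ZoVH. They share Gaussian directions between the gradient and the Hessian, reduce variance with an averaged baseline, and correct the bias of the inverse Hessian-gradient product by deleting self-interaction terms. Appx. A reviews other related work.

It is not known how much curvature such a product can contain. The error bound for the ZoVH product assumes orthogonal directions, and under that assumption the product is the gradient estimate divided by $\lambda$. Neumann series reduce the bias (Agarwal et al., 2017; Wang, 2022), but they multiply noisy matrices together. Lower bounds for ZO optimization (Dorn et al., 2026) are linear in $d$ at a fixed condition number, so they leave open that a nearly unbiased Newton step costs only a constant factor more than a gradient. This leads to our question: *what is the least variance of an inverse Hessian-gradient product with a given bias?*

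Our **first** contribution is the answer (Thm. 3.1). The power of $d$ is set by the degree of polynomial approximation that the bias requires. The power of $K$ is set by the sampling design, and we find it for Gaussian probing and for every number of adaptive rounds.

Our **second** contribution is a pair of estimators that attain these rates (Sec. 4). The Gaussian estimator uses the same queries as ZoVH. It reads curvature from the squares and higher powers of individual function values, the kind of term that leave-one-out correction discards.

Our **third** contribution is the lower-bound method (Sec. 5). We bound what a transcript reveals about long products of random matrices. We then show that an estimator uncorrelated with these products must act, on average, as a polynomial preconditioner of low degree.

## 2 Preliminaries

**Problem Setup.** Put the current iterate at the origin and fix $a<b$. Let $\mathcal Q$ be the class of objectives
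$$F(x)=c+g^\top x+\tfrac12x^\top Hx,\qquad \|g\|\le1,\quad aI\preceq H\preceq bI .$$
For a continuous $\phi:[a,b]\to\mathbb R$, the target is $\phi(H)g$. The regularized Newton step is the case $\phi(t)=1/(t+\lambda)$.

The queries and the output $\hat v$ of an estimator are Borel functions of an independent random seed and of the exact values received so far. The *bias* of the estimator is $\sup_{\mathcal Q}\|\mathbb E\hat v-\phi(H)g\|$. Its *second moment* is $\sup_{\mathcal Q}\mathbb E\|\hat v\|^2$.

**Sampling Designs.** We index designs by $\star\in\{\mathrm G,1,2,\dots\}$.

- In the *Gaussian design* ($\star=\mathrm G$), the directions $u_1,\dots,u_K\sim\mathcal N(0,I_d)$ are independent, and the estimator may read $F$ anywhere on the lines $\mathbb Ru_k$. This covers all smoothing radii, baselines and central differences.
- In an *$R$-round design* ($\star=R$), the estimator makes at most $K$ arbitrary queries in $R$ batches. Each batch may depend on earlier answers. One round covers every single-step policy and every importance sampling proposal. Reusing queries over $R$ iterations gives an $R$-round design, with $K$ the total query count.

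Let $V_\star(\phi,\epsilon;d,K)$ be the infimum of the second moment over estimators of design $\star$ with bias at most $\epsilon$. For these estimators, variance and second moment differ by at most $(\|\phi\|_\infty+\epsilon)^2$.

**Averaged-Baseline Estimators.** Put $y_k=F(\mu u_k)$ and $\nu_k=(y_k-\bar y)/\mu^2$, where a bar denotes the sample mean. ZoVH starts from
$$\hat g=\frac{\mu}{K-1}\sum_k\nu_ku_k,\qquad \widehat H=\frac1{K-1}\sum_k\nu_ku_ku_k^\top. \tag{1}$$

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The error of best uniform approximation to $\phi$ on $[a,b]$ by polynomials of degree at most $r$ is $e_r(\phi)$. For a polynomial $P$ in a standard Gaussian vector $\omega$, its Wick version is $[\![P]\!](\omega)=\mathbb E_{\omega'}P(\omega+\mathrm i\omega')$, where $\omega'$ is an independent copy of $\omega$.

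## 3 The Price of Curvature

### 3.1 The Minimax Law

Define the exponents
$$\gamma_{\mathrm G}(n)=1,\qquad \gamma_R(n)=n-\Big\lceil\frac{n-R}{2R}\Big\rceil .$$
Thus $\gamma_1(n)=\lceil n/2\rceil$, and $\gamma_R(n)=n$ exactly when $R\ge n$.

**Theorem 3.1 (Minimax Second Moment).** *Let $0\le\epsilon<\|\phi\|_\infty$, and suppose that $n=1+\min\{r\ge0:e_r(\phi)\le\epsilon\}$ is finite. There are $c,C>0$, depending only on $\phi,a,b,\epsilon$, such that for every design $\star$ and all $4n\le K\le d/4$,*
$$c\,\frac{d^n}{K^{\gamma_\star(n)}}\ \le\ V_\star(\phi,\epsilon;d,K)\ \le\ C\,\frac{d^n}{K^{\gamma_\star(n)}} .$$

**Remark.** Appx. B.7 assembles the proof from Secs. 4 and 5. The number $n$ is finite whenever $\epsilon>0$. Taking $\phi(t)=t^j$ and $\epsilon=0$ gives the cost of estimating $H^jg$ without bias, with $n=j+1$. The lower bounds pass to any larger class of objectives and to oracles with independent additive noise. For $R$ rounds, the proof allows arbitrary linear measurements of $(g,H)$ in place of function values.

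### 3.2 The Regularized Newton Step

Take $[a,b]=[0,L]$ and $\phi(t)=1/(t+\lambda)$. Put $\kappa=1+L/\lambda$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. A formula of Chebyshev (see Achieser, 1956) gives
$$e_r(\phi)=e_0\,\rho^{\,r},\qquad e_0=\frac{L}{2\lambda(L+\lambda)} .$$
Here $e_0$ is the bias of the best fixed multiple of the gradient. Substituting into Thm. 3.1 gives the following.

**Corollary 3.2 (Cost of Bias Correction).** *For $0<\delta\le1$, set $n=1+\lceil\ln\delta/\ln\rho\rceil$. For $4n\le K\le d/4$, the least second moment of an estimator of $(H+\lambda I)^{-1}g$ with bias at most $\delta e_0$ is $\Theta(d^n/K^{\gamma_\star(n)})$.*

**Remark.** The cost jumps as soon as $\delta<1$. The table lists its order for $\kappa=100$.

| Allowed bias | Gaussian | 1 round | 2 rounds | Any number of rounds |
|---|---|---|---|---|
| $e_0$ | $d/K$ | $d/K$ | $d/K$ | $d/K$ |
| $0.99\,e_0$ | $d^2/K$ | $d^2/K$ | $d^2/K^2$ | $d^2/K^2$ |
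| $0.5\,e_0$ | $d^5/K$ | $d^5/K^3$ | $d^5/K^4$ | $d^5/K^5$ |

Consequently, a single-step policy with second moment $o(d^2/K)$ has bias at least $e_0-o(1)$. In the worst case, its mean is no closer to the Newton step than a rescaled gradient, whatever baseline, proposal or correction it uses.

## 4 Variance-Optimal Product Approximations

By linearity, it suffices to estimate each $H^jg$ without bias.

### 4.1 From the Averaged Baseline to Cumulants

The gradient estimator in (1) is a rescaled sample covariance of $u$ and $y$. Higher joint cumulants of the same pair produce higher powers of the Hessian.

**Definition 4.1 (Cumulant Product).** Let $N=j+2\le K$. For distinct indices $k_1,\dots,k_N$, put
$$\tilde y=\sum_{l=1}^Ne^{2\pi\mathrm il/N}y_{k_l},\qquad \tilde u=\sum_{l=1}^Ne^{2\pi\mathrm il/N}u_{k_l},\qquad h_j=\frac{\operatorname{Re}(\tilde y^{\,j+1}\tilde u)}{N!\,\mu^{2j+1}} .$$
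The estimator $\hat v_j$ is the average of $h_j$ over all such ordered tuples.

**Theorem 4.2 (Bias and Variance of the Cumulant Product).** *For every $\mu>0$, $\mathbb E\hat v_j=H^jg$. If $\|g\|\le1$, $\|H\|_F^2\le s$ and $\mu=s^{-1/2}$, then*
$$\mathbb E\|\hat v_j-H^jg\|^2\le C_j\,d\,s^j/K .$$

**Remark.** See Appx. B.2 for the proof. Up to scaling, $\hat v_j$ is a $k$-statistic (Fisher, 1930), written with the roots-of-unity formula of Good (1975). The first two are
$$\hat v_0=\hat g,\qquad \hat v_1=\frac{\mu K}{2(K-1)(K-2)}\sum_k\nu_k^2\,(u_k-\bar u).$$
Each $\hat v_j$ is a linear combination of the $u_k$ with coefficients that depend only on the function values. It can therefore be applied from stored seeds and scalars, as ZoVH is.

For comparison, expand the bias-corrected ZoVH product in powers of $1/\lambda$. Its first curvature term is proportional to $\sum_{k\ne l}\nu_k\nu_l(u_k^\top u_l)u_k$. Give this term the ideal baseline used in the analysis of Qiu et al., namely $\nu_k^\circ=(y_k-\mathbb Ey_k)/\mu^2$, and normalize it as
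$$\hat v_{\rm LOO}=\frac{\mu}{K(K-1)}\sum_{k\ne l}\nu_k^\circ\nu_l^\circ(u_k^\top u_l)u_k .$$

**Proposition 4.3 (Cost of Leaving One Out).** *For every $\mu>0$, we have $\mathbb E\hat v_{\rm LOO}=Hg$ and $\mathbb E\|\hat v_{\rm LOO}\|^2\ge c\,d^2\|g\|^2\|H\|_F^2/K^2$, where $c>0$ is absolute.*

**Remark.** The proof is in Appx. B.3. When $\|g\|=1$ and $\|H\|_F^2\asymp d$, leaving one out costs at least order $d^3/K^2$. The estimator $\hat v_1$ costs $O(d^2/K)$. Since $\gamma_1(2)=1$, this order is optimal among all one-round designs.

### 4.2 Multi-Round Sampling

Let $D_0,\dots,D_j$ be independent. Each $D_l$ is $d/k_l$ times the projection onto $k_l$ uniformly chosen coordinates. Consider
$$\hat c_j=D_jHD_{j-1}H\cdots HD_0\,g. \tag{2}$$

**Proposition 4.4 (Subsampled Chain).** *For $1\le k\le d$ and $R\ge1$, there are sizes $k_l\in\{1,k\}$ such that $\hat c_j$ can be computed in $R$ rounds from $4(j+1)k$ queries, and*
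$$\mathbb E\hat c_j=H^jg,\qquad \mathbb E\|\hat c_j\|^2\le\|H\|^{2j}\,d^{\,j+1}/k^{\gamma_R(j+1)} .$$

**Remark.** Appx. B.4 gives the construction. A layer of size one loses a factor $k$, but it lets the computation start in the middle of the chain and move in both directions. One such layer in every $2R$ suffices.

## 5 Theoretical Analysis of the Lower Bound

### 5.1 What the Queries Reveal

Fix nodes $t_1,\dots,t_n\in(a,b)$ and positive weights $w_i$ with sum one. Let $P_1,\dots,P_n$ be deterministic orthogonal projections with $\sum_iP_i=I$ and $\operatorname{rank}(P_i)/d\to w_i$. Fix $\alpha\in(0,1)$ and $\sigma>0$ such that $t_i\pm3\sigma\in[a,b]$ for all $i$. The hard objective has $F(0)=0$ and
$$g=\alpha z,\qquad H=H_0+\sigma W,\qquad H_0=\sum_it_iP_i. \tag{3}$$
Here $z\sim\mathcal N(0,I/d)$. The matrix $W$ is an independent GOE matrix, with variance $1/d$ off the diagonal and $2/d$ on it.

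The pair $\omega=(\sqrt d\,z,\sqrt{d/2}\,W)$ is a standard Gaussian vector for the Euclidean and Frobenius inner products. Every function value is a known affine function of $\omega$. The objective lies in $\mathcal Q$ on the event
$$\Gamma=\{\alpha\|z\|\le1,\ \|W\|\le3\},$$
whose complement has probability exponentially small in $d$ (Davidson & Szarek, 2001).

For an index tuple $\mathbf i=(i_0,\dots,i_m)$, define the *chain of length $m$*
$$Y_{\mathbf i}=[\![P_{i_0}WP_{i_1}\cdots WP_{i_m}]\!] .$$
Let $\mathcal F$ be the $\sigma$-field generated by the seed, the queries and the answers.

**Proposition 5.1 (Information in a Chain).** *For every design $\star$, every $K\le d/4$ and every chain of length $m$,*
$$\mathbb E\big\|\mathbb E[Y_{\mathbf i}z\mid\mathcal F]\big\|^2\le C_m\,K^{\gamma_\star(m+1)}/d^{\,m+1}.$$

**Remark.** Appx. B.5 proves this by assigning each factor of the chain to the round in which it was measured. The exponent $\gamma_R$ then comes from a counting problem for sequences in $\{1,\dots,R\}$.

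### 5.2 What the Bias Forces

Write $\Phi(g,H)$ for the mean of an estimator when $F(0)=0$. Call the estimator *equivariant* if $\Phi(Og,OHO^\top)=O\Phi(g,H)$ for all orthogonal $O$. For a matrix $M$ that depends only on $W$, put
$$\chi(M)=\mathbb E\big[\mathbf 1_\Gamma\langle\hat v,Mz\rangle\big].$$

**Proposition 5.2 (Small Bias Requires Long Chains).** *Let $\phi,\epsilon,n$ be as in Thm. 3.1. The parameters $t_i,w_i,\alpha,\sigma$ can be chosen so that the following holds. Along any sequence of equivariant estimators with $d\to\infty$, finite second moments and bias at most $\epsilon$, some chain of length $n-1$ or $n$ satisfies $\chi(Y_{\mathbf i})\not\to0$.*

**Remark.** The proof is in Appx. B.6. Equivariance makes the linear part of the mean step commute with $H$. This gives a recursion for the numbers $\chi(Y_{\mathbf i})$, whose terminating solutions are divided differences of polynomials. The argument needs no smoothness of the estimator or of its mean.

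## 6 Conclusion

We determined how the variance of a ZO inverse Hessian-gradient product scales with dimension, query budget and adaptivity at each level of bias. Each degree of preconditioning costs a factor $d$ under Gaussian probing and a factor $d/K$ under full adaptivity.

The results have three limits. The constants depend on the target and the bias, and the lower constant comes from a compactness argument. The upper bounds are proved for exact values of quadratics. Finally, the hard Hessians have $\|H\|_F^2\asymp d$, and Thm. 4.2 shows that curvature is cheaper when this norm is small.

## References

- Achieser, N. I. *Theory of Approximation.* Ungar, 1956.
- Agarwal, N., Bullins, B., and Hazan, E. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 2017.
- Aghasi, A. and Ghadimi, S. Fully zeroth-order bilevel programming via Gaussian smoothing. *JOTA*, 2025.
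- Alon, N. On the number of subgraphs of prescribed type of graphs with a given number of edges. *Israel J. Math.*, 1981.
- Balasubramanian, K. and Ghadimi, S. Zeroth-order nonconvex stochastic optimization: handling constraints, high dimensionality, and saddle points. *Found. Comput. Math.*, 2022.
- Bergman, G. M. Centralizers in free associative algebras. *Trans. AMS*, 1969.
- Bhattacharyya, A. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 1946.
- Bravyi, S., Gosset, D., Grier, D., and Schaeffer, L. Classical algorithms for Forrelation. arXiv:2102.06963, 2021.
- Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
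- Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.
- Dereziński, M., Epperly, E. N., and Meyer, R. A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- Dorn, Y., Dvinskikh, D., Loginov, T., Osmanov, O., Shestakov, A., Tupitsa, N., and Gasnikov, A. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
- Feng, Y. and Wang, T. Stochastic zeroth-order gradient and Hessian estimators: variance reduction and refined bias bounds. *Inf. Inference*, 2023.
- Fisher, R. A. Moments and product moments of sampling distributions. *Proc. London Math. Soc.*, 1930.
- Forsythe, G. E. and Leibler, R. A. Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.*, 1950.
- Girish, U., Sinha, M., Tal, A., and Wu, K. The power of adaptivity in quantum query algorithms. *STOC*, 2024.
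- Good, I. J. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.*, 1975.
- Janson, S. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.
- Ji, S., Li, M., and Song, Z. A formal kinetic theory for zeroth-order Newton dynamics. arXiv:2607.22567, 2026.
- Qiu, J., Hong, Z., Xu, R., and Shu, Y. Revisiting zeroth-order Hessian approximation: a single-step policy optimization lens. arXiv:2605.30960, 2026.
- Tal, A. Towards optimal separations between quantum and randomized query complexities. *FOCS*, 2020.
- Wang, T. On sharp stochastic zeroth order Hessian estimators over Riemannian manifolds. arXiv:2201.10780, 2022.

## A Related Works

**Derivative-Free Curvature Estimation.** Balasubramanian & Ghadimi (2022) and Feng & Wang (2023) bound the variance of Hessian estimators. Wang (2022) adapts the Neumann estimator of Agarwal et al. (2017) to function values, and Aghasi & Ghadimi (2025) approximate inverse Hessian products for bilevel optimization. The closest works are Qiu et al. (2026) and Ji et al. (2026); the latter linearize the plug-in Newton step and study its noise. All of these analyze particular estimators. We know of no earlier minimax law for the variance of the product.

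**Query Lower Bounds.** Dorn et al. (2026) show that accurate minimization of quadratics requires $\Omega(d\min\{d,\sqrt\kappa\})$ exact values. Chewi et al. (2023) and Dereziński et al. (2026) derive matrix-vector lower bounds from polynomial inapproximability, and our choice of spectrum uses the same duality. Those works count the queries needed for an accurate output. Here the budget is too small for an accurate output, and the issue is the price of an accurate mean.

**Origins of the Techniques.** Testing an estimator against higher-order scores goes back to Bhattacharyya (1946). Prop. 5.1 is a Gaussian relative of Fourier growth bounds for decision trees (Tal, 2020) and for quantum algorithms with few rounds (Girish et al., 2024). Its one-round exponent is the extremal exponent for counting paths in a graph with $K$ edges (Alon, 1981). Estimator (2) descends from the von Neumann–Ulam scheme (Forsythe & Leibler, 1950) and from layerwise sparsification (Bravyi et al., 2021). The descent in Prop. 5.2 was suggested by the centralizer theorem of Bergman (1969), although that theorem is not used.

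## B Proofs

### B.1 Useful Lemmas

The first lemma collects standard facts (Janson, 1997, Chs. 3 and 5).

**Lemma B.1 (Gaussian Polynomials).** *Let $T$ be a $k$-linear map into a finite-dimensional Hilbert space, and let $P(\omega)=T(\omega,\dots,\omega)$. Let $\|T\|_{\rm HS}^2$ be the sum of $\|T\|^2$ over all $k$-tuples from an orthonormal basis. Equivalently, it is the second moment of $T$ at $k$ independent standard Gaussian vectors.*

1. *Both $\mathbb E\|P(\omega+\mathrm i\omega')\|^2$ and $\mathbb E\|[\![P]\!]\|^2$ are at most $2^kk!\,\|T\|^2_{\rm HS}$.*
2. *The $L^q$ norm of a Hilbert-valued Gaussian polynomial of degree at most $k$ is at most $C_{k,q}$ times its $L^2$ norm.*
3. *$\omega_l[\![P]\!]=[\![\omega_lP]\!]+[\![\partial_lP]\!]$.*

**Lemma B.2 (Posterior Mean).** *Suppose that linear measurements of $\omega$ are made in adaptive batches. Orthonormalize them in order to obtain $b_1,b_2,\dots$, discarding dependent ones. Put $\zeta_l=\langle b_l,\omega\rangle+\mathrm i\xi_l$, where the $\xi_l$ are fresh independent standard normals. Given the past, the real and imaginary parts of the $\zeta_l$ in the next batch are independent standard normals. For every polynomial $P$,*
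$$\mathbb E\big\|\mathbb E[\,[\![P]\!]\mid\mathcal F]\big\|^2\le\mathbb E\Big\|P\Big(\sum_l\zeta_lb_l\Big)\Big\|^2 .$$

*Proof.* Let $\Pi$ project onto the directions measured so far. Given the past, $(I-\Pi)\omega$ is standard Gaussian on $\ker\Pi$. This follows by induction: the next batch is fixed by the past, and it reveals some orthonormal coordinates of this vector, which are independent of the rest. The first claim follows.

At the end of the run,
$$\mathbb E[\,[\![P]\!]\mid\mathcal F]=\mathbb E[P(\Pi\omega+\mathrm i\Pi\omega'+\eta)\mid\mathcal F],\qquad \eta=(I-\Pi)(\omega+\mathrm i\omega').$$
Given $\mathcal F$, the vector $\eta$ is independent of $\Pi\omega'$, and its law is invariant under multiplication by unit complex numbers. All terms of positive degree in $\eta$ therefore have mean zero. Drop $\eta$ and apply Jensen's inequality. ∎

**Lemma B.3 (One Batch).** *Let $k\ge1$. For each $j=1,\dots,k$, let $(E^j_l)_l$ be at most $K$ real matrices satisfying $\sum_l|\langle E^j_l,M\rangle|^2\le\|M\|_F^2$ for all $M$. Let $A_0,\dots,A_k$ be complex matrices of compatible sizes, and let $J\subseteq\{0,\dots,k\}$. There is a set $J'\subseteq J$, depending only on $J$ and $k$ and containing no two consecutive integers, such that*
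$$\sum_{l_1,\dots,l_k}\|A_0E^1_{l_1}A_1\cdots E^k_{l_k}A_k\|_F^2\le K^{|J'|}\prod_{j\in J}\|A_j\|^2\prod_{j\notin J}\|A_j\|_F^2 .$$

*Proof.* Define $B_0=A_0^*A_0$, $C_j=\sum_l(E_l^j)^\top B_{j-1}E^j_l$ and $B_j=A_j^*C_jA_j$. The left side equals $\operatorname{tr}B_k$.

The hypothesis gives $\|E_l^j\|_F\le1$, so $\operatorname{tr}C_j\le K\|B_{j-1}\|$. Diagonalizing $B_{j-1}$ and applying the hypothesis to rank-one $M$ gives $\|C_j\|\le\operatorname{tr}B_{j-1}$. Hence
$$\text{(a)}\ \operatorname{tr}B_j\le\|A_j\|_F^2\operatorname{tr}B_{j-1},\qquad\text{(b)}\ \|B_j\|\le\|A_j\|^2\operatorname{tr}B_{j-1},\qquad\text{(c)}\ \operatorname{tr}B_j\le K\|A_j\|^2\|B_{j-1}\| .$$
Inequalities (a) and (b) also hold for $j=0$ if we set $\operatorname{tr}B_{-1}=1$.

Scan upward from $j=0$:

- If $j\notin J$, use (a) and move to $j+1$.
- If $j\in J$ and $j<k$, put $j$ in $J'$, use (b) at $j$ and (c) at $j+1$, and move to $j+2$.
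- If $j=k\in J$, put $k$ in $J'$ and use (c) with $\|B_{k-1}\|\le\operatorname{tr}B_{k-1}$.

Multiplying these bounds and using $\|A\|\le\|A\|_F$ proves the claim. ∎

**Lemma B.4 (Chain Recursion).** *For fixed $m$, $\mathbb E\|Y_{\mathbf i}\|_F^2=O(d)$. For $m\ge1$,*
$$WY_{\mathbf i}=\sum_jY_{(j,\mathbf i)}+w_{i_0}Y_{(i_1,\dots,i_m)}+\Delta,\qquad Y_{\mathbf i}W=\sum_jY_{(\mathbf i,j)}+w_{i_m}Y_{(i_0,\dots,i_{m-1})}+\Delta',$$
*where $\mathbb E\|\Delta\|_F^2$ and $\mathbb E\|\Delta'\|_F^2$ are $o(d)$.*

*Proof.* For a fixed real matrix $B$,
$$\mathbb E\,WBW=\frac{(\operatorname{tr}B)I+B^\top}{d},\qquad \mathbb E\|BW\|_F^2\le2\|B\|_F^2,\qquad \mathbb E(\operatorname{tr}BW)^2\le\frac2d\|B\|_F^2. \tag{4}$$
Consider a product of a bounded number of projections and independent copies of $W$. By (4), its mean squared Frobenius norm is $O(d)$. If it contains at least one copy of $W$, its trace has second moment $O(1)$. Lem. B.1(1) now gives the first claim.

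Put $B_l=P_{i_0}W\cdots WP_{i_{l-1}}$ and $C_l=P_{i_l}W\cdots WP_{i_m}$. By Lem. B.1(3) and (4),
$$WY_{\mathbf i}=\sum_jY_{(j,\mathbf i)}+\frac1d\sum_{l=1}^m[\![(\operatorname{tr}B_l)C_l+B_l^\top C_l]\!] .$$
The trace term with $l=1$ contributes $(w_{i_0}+o(1))Y_{(i_1,\dots,i_m)}$. Every other term has mean squared Frobenius norm $O(1/d)$, by Lem. B.1(1) and the two estimates above. Transposition gives the second identity. ∎

**Lemma B.5 (Truncation).** *Let $\hat v$ be $\mathcal F$-measurable, with $\mathbb E[\mathbf 1_\Gamma\|\hat v\|^2]\le V$. For every random vector $\Psi\in L^4$,*
$$\big|\mathbb E[\mathbf 1_\Gamma\langle\hat v,\Psi\rangle]\big|\le\sqrt{2V}\Big(\|\mathbb E[\Psi\mid\mathcal F]\|_{L^2}+2\|\Psi\|_{L^4}\,\mathbb P(\Gamma^c)^{1/4}\Big).$$

*Proof.* Let $\Omega=\{\mathbb P(\Gamma\mid\mathcal F)\ge1/2\}\in\mathcal F$. Then $\mathbb E[\mathbf 1_\Omega\|\hat v\|^2]\le2V$ and $\mathbb P(\Omega^c)\le2\mathbb P(\Gamma^c)$. Write $\mathbf 1_\Gamma=\mathbf 1_\Omega-\mathbf 1_{\Omega\cap\Gamma^c}+\mathbf 1_{\Omega^c\cap\Gamma}$. In the first term, condition on $\mathcal F$ and apply Cauchy–Schwarz. In the other two, apply Hölder's inequality with exponents $2,4,4$. ∎

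### B.2 Proof of Thm. 4.2

Let $y=F(\mu u)$. For small $t$, completing the square gives
$$\nabla_x\ln\mathbb Ee^{ty+x^\top u}\Big|_{x=0}=t\mu(I-t\mu^2H)^{-1}g=\sum_{j\ge0}t^{j+1}\mu^{2j+1}H^jg .$$
So the joint cumulant of $u$ with $j+1$ copies of $y$ is $(j+1)!\,\mu^{2j+1}H^jg$.

By independence and multilinearity, a joint cumulant of order $q$ of $(\tilde y,\tilde u)$ equals $\sum_{l=1}^Ne^{2\pi\mathrm ilq/N}$ times the corresponding cumulant of $(y,u)$. This factor is $0$ for $1\le q<N$ and $N$ for $q=N$. The moment-cumulant formula therefore gives $\mathbb E[\tilde y^{\,j+1}\tilde u]=N!\,\mu^{2j+1}H^jg$. This proves unbiasedness.

The variable $\tilde y$ is a centered Gaussian polynomial of degree at most two. With $\mu=s^{-1/2}$,
$$\mathbb E|\tilde y|^2=N\big(\mu^2\|g\|^2+\tfrac12\mu^4\|H\|_F^2\big)\le2N\mu^2,\qquad \mathbb E\|\tilde u\|^2=Nd .$$
Cauchy–Schwarz and Lem. B.1(2) give $\mathbb E\|h_j\|^2\le C_jd\mu^{-2j}=C_jds^j$. The mean of $h_j$ over $\lfloor K/N\rfloor$ disjoint tuples has variance at most $C_jds^j/\lfloor K/N\rfloor$. Averaging this mean over all permutations of the sample yields $\hat v_j$ and cannot increase the variance. ∎

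### B.3 Proof of Prop. 4.3

We have $\mathbb E[\nu_k^\circ u_ku_k^\top]=H$ and $\mathbb E[\mu\nu_l^\circ u_l]=g$, so the mean is $Hg$.

The estimator is the average, over unordered pairs, of $h_{kl}=\frac\mu2\nu_k^\circ\nu_l^\circ(u_k^\top u_l)(u_k+u_l)$. The cross terms in its second moment are $\mathbb E\|\mathbb E[h_{12}\mid u_1]\|^2$ and $\|\mathbb Eh_{12}\|^2$, which are nonnegative. Hence $\mathbb E\|\hat v_{\rm LOO}\|^2\ge\binom K2^{-1}\mathbb E\|h_{12}\|^2$.

A nonzero real Gaussian polynomial $p$ of degree $k$ satisfies $\mathbb P(|p|\le\eta\|p\|_{L^2})\le Ck\eta^{1/k}$ (Carbery & Wright, 2001). Apply this with a small absolute $\eta$ to $\nu_1^\circ$, $\nu_2^\circ$, $u_1^\top u_2$ and $\|u_1+u_2\|^2$, and take a union bound. This gives
$$\mathbb E\|h_{12}\|^2\ge c\,d^2\mu^2\big(\|g\|^2/\mu^2+\|H\|_F^2/2\big)^2\ge2c\,d^2\|g\|^2\|H\|_F^2 .\qquad∎$$

### B.4 Proof of Prop. 4.4

For fixed $v$, we have $\mathbb ED_lv=v$ and $\mathbb E\|D_lv\|^2=(d/k_l)\|v\|^2$. Thus (2) is unbiased, with second moment at most $\|H\|^{2j}\prod_l(d/k_l)$.

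Let $q=\lceil(j+1-R)/(2R)\rceil$. Make $q$ of the layers *thin* ($k_l=1$) and the other $\gamma_R(j+1)$ layers *wide* ($k_l=k$). This gives the stated second moment. Since $j+1-q\le R+q(2R-1)$, we can place the thin layers so that at most $R$ wide layers precede the first thin layer, reading (2) from the left, and every other run of wide layers has length at most $2R-1$.

It remains to compute the product. For a coordinate vector $e$ and a known vector $v$,
$$e^\top g=\tfrac12\big(F(e)-F(-e)\big),\qquad e^\top Hv=\tfrac14\big(F(v+e)-F(v-e)-F(e-v)+F(-v-e)\big).$$
So a vector $DH\cdots DHe$ or $DH\cdots Dg$ with at most $R$ wide layers can be computed in $R$ rounds.

A thin layer has the form $d\,ee^\top$. Hence (2) factors into one such vector and $q$ scalars, each containing at most $2R-1$ wide layers. A scalar with no wide layer is measured directly. In any other scalar, write a middle layer as $D=(k/d)D^2$. The scalar becomes a multiple of the inner product of two vectors of the above form.

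All these vectors are computed in parallel. Each of the $j+1$ factors $H$ or $g$ uses at most $4k$ queries. ∎

### B.5 Proof of Prop. 5.1

Put $N=m+1$ and $P(x,X)=P_{i_0}XP_{i_1}\cdots XP_{i_m}x$. Then $Y_{\mathbf i}z=2^{m/2}d^{-N/2}[\![P]\!](\omega)$. Write the orthonormal directions of Lem. B.2 as $b_l=(f_l,E_l)$, and set $(x,X)=\sum_l\zeta_lb_l$. By that lemma, it suffices to prove
$$\mathbb E\|P(x,X)\|^2\le C_mK^{\gamma_\star(N)}. \tag{5}$$

**Case 1: $R\ge N$.** Treat each query as its own batch. Then $\sum_l|\zeta_l|^2$ is dominated by a $\chi^2$ variable with $2K$ degrees of freedom. Moreover,
$$\|P(x,X)\|^2\le\|X\|_F^{2m}\|x\|^2\le\Big(\sum_l|\zeta_l|^2\Big)^N .$$
The expectation is $O(K^N)$, as required.

**Case 2: $R<N$.** Split $(x,X)=\sum_{\tau=1}^R(x_\tau,X_\tau)$ by rounds. This expands $P(x,X)$ into $R^N$ words
$$A_0Z_1A_1\cdots Z_NA_N .$$
The *letters* are $Z_p=X_{\tau_p}$ for $p<N$ and $Z_N=x_{\tau_N}$. The *gaps* hold $A_p=P_{i_p}$ for $p<N$ and the scalar $A_N=1$. Letter $p$ lies between gaps $p-1$ and $p$.

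Fix a word. Call $S\subseteq\{0,\dots,N-1\}$ *admissible* if every letter whose two gaps both lie in $S$ has a neighboring letter from a strictly earlier round.

*Claim.* For every segment $w=A_pZ_{p+1}\cdots Z_qA_q$ with $p<q$, there is a deterministic admissible $S\subseteq\{p,\dots,q\}$ such that $\mathbb E\|w\|_F^{2h}\le C_{m,h}K^{h|S|}$ for all $h\ge1$.

We use induction on $q-p$. Let $\tau$ be the latest round that occurs in $w$. The letters of round $\tau$ cut $w$ into pieces, each of which is a single gap or a shorter segment. Let $J$ be the set of pieces that are single gaps other than gap $N$.

Condition on the seed and on all $\zeta_l$ from rounds before $\tau$. This fixes the pieces and the directions of round $\tau$. By Bessel's inequality, both the $E_l$ and the $f_l$ of that round satisfy the hypothesis of Lem. B.3. Lems. B.1(1), B.1(2) and B.3 then bound the conditional expectation of $\|w\|_F^{2h}$ by
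$$C_{m,h}\,K^{h|J'|}\prod_{w'}\|w'\|_F^{2h},$$
where $w'$ ranges over the shorter segments. Apply Hölder's inequality and the induction hypothesis. This gives the required bound, with $S$ the union of the gaps in $J'$ and the sets obtained for the shorter segments.

To check admissibility, note that a letter inside a shorter segment has both of its gaps in that segment, so induction covers it. A letter of round $\tau$ either touches a shorter segment, and so has an earlier neighbor, or lies between two single-gap pieces, which are not both in $J'$. This proves the claim.

We now bound the size of an admissible $S$. Take a maximal run $p,p+1,\dots,q$ in $S$. Let each of the letters $p+1,\dots,q$ point to a strictly earlier neighbor. Two letters cannot point to each other. So once a letter points right, all later letters of the run point right.

- If $p\ge1$, the sequence $\tau_p,\dots,\tau_{q+1}$ is a strictly increasing sequence followed by a strictly decreasing one. It has at most $2R$ terms, so the run has at most $2R-1$ gaps.
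- If $p=0$, letter $1$ has no left neighbor, so $\tau_1>\dots>\tau_{q+1}$. The run has at most $R$ gaps.

Every run with $p\ge1$ is preceded by a gap outside $S$. Therefore $N\le R+2R(N-|S|)$, which gives $|S|\le\gamma_R(N)$. Summing over the words proves (5).

**Case 3: the Gaussian design.** The values on the $K$ lines reveal exactly the numbers $u_k^\top z$ and $u_k^\top Wu_k$. We may take the directions to be $(f_l,0)$ and $(0,E_l)$, where the $f_l$ and the $E_l$ are orthonormal bases of $\operatorname{span}\{u_k\}$ and $\operatorname{span}\{u_ku_k^\top\}$.

Let $\Lambda=\|\sum_lE_l^2\|\le K$, so that $\sum_l\|E_lv\|^2\le\Lambda\|v\|^2$ for every $v$. Use this $m$ times in Lem. B.1(1), conditionally on the $u_k$. We obtain $\mathbb E\|P(x,X)\|^2\le C_mK\,\mathbb E\Lambda^m$.

Put $v_k=u_k/\|u_k\|$ and $U=[u_1,\dots,u_K]$. Since $K\le d/4$, standard $\chi^2$ and Gaussian norm bounds (Davidson & Szarek, 2001) show that, outside an event of probability $Ce^{-cd}$,
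$$\min_k\|u_k\|^2\ge\frac{2d}3,\qquad \max_k\sum_{l\ne k}(v_k^\top u_l)^2\le\frac d3,\qquad \|U\|\le2\sqrt d .$$
When these hold, the Gram matrix $((v_k^\top v_l)^2)_{k,l}$ of the matrices $v_kv_k^\top$ has unit diagonal and off-diagonal row sums at most $1/2$. It is therefore at least $I/2$. Consequently, for every $M$,
$$\sum_l\langle E_l,M\rangle^2\le2\sum_k(v_k^\top Mv_k)^2 .$$
Take $M=ve^\top$ and sum over the coordinate vectors $e$. This gives $\sum_l\|E_lv\|^2\le2\sum_k(v_k^\top v)^2\le12\|v\|^2$. Thus $\mathbb E\Lambda^m\le12^m+Cd^me^{-cd}=O(1)$, and (5) follows. ∎

### B.6 Proof of Prop. 5.2

**Step 1: the parameters.** We first find distinct nodes $t_i\in(a,b)$ and nonzero numbers $\beta_i$ such that
$$\sum_i|\beta_i|=1,\qquad \sum_i\beta_ip(t_i)=0\ \text{ whenever }\deg p\le n-2,\qquad \sum_i\beta_i\phi(t_i)>\epsilon. \tag{6}$$
For $n=1$, take a point where $|\phi|>\epsilon$; the middle condition then concerns only $p=0$.

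For $n\ge2$, Chebyshev's alternation theorem gives $n$ points at which the error of the best approximation of degree $n-2$ alternates between $\pm e_{n-2}(\phi)$. Take $\beta_i$ proportional to $1/\prod_{j\ne i}(t_i-t_j)$. These numbers alternate in sign and annihilate polynomials of degree at most $n-2$. After normalization and a choice of sign, the last sum in (6) equals $e_{n-2}(\phi)>\epsilon$. By continuity, the nodes can be moved into $(a,b)$.

Set $w_i=|\beta_i|$. Choose $\alpha<1$ and $\delta>0$ such that $\alpha\sum_i\beta_i\phi(t_i)>\epsilon+\delta$. Then choose $\sigma$ so small that $\|\phi(H)-\phi(H_0)\|\le\delta$ on $\Gamma$. This choice can be made independently of $d$: approximate $\phi$ uniformly by a polynomial and telescope each monomial.

**Step 2: a commutation identity.** On $\Gamma$ we have $\|\Phi\|\le\|\phi\|_\infty+\epsilon$. Hence
$$|\chi(M)|\le(\|\phi\|_\infty+\epsilon)\big(\mathbb E\|M\|_F^2/d\big)^{1/2}. \tag{7}$$
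Define $A(H)=\mathbb E_z[\mathbf 1_{\{\alpha\|z\|\le1\}}\Phi(\alpha z,H)z^\top]$, so that $\chi(M)=\mathbb E[\mathbf 1_{\{\|W\|\le3\}}\langle A(H),M\rangle]$.

Equivariance gives $A(OHO^\top)=OA(H)O^\top$. Taking $O$ to be the reflection in each eigenspace of $H$ shows that $A(H)$ commutes with $H$. Therefore
$$\chi(HY_{\mathbf i}-Y_{\mathbf i}H)=0. \tag{8}$$

**Step 3: the limiting recursion.** Suppose that $\chi(Y_{\mathbf i})\to0$ for all chains of lengths $n-1$ and $n$. By (7) and Lem. B.4, we can pass to a subsequence on which
$$\psi(\mathbf i)=\lim\frac{\chi(Y_{\mathbf i})}{\sigma^mw_{i_0}\cdots w_{i_m}}$$
exists for every chain of length $m\le n$.

We have $H_0Y_{\mathbf i}=t_{i_0}Y_{\mathbf i}$ and $Y_{\mathbf i}H_0=t_{i_m}Y_{\mathbf i}$. Insert Lem. B.4 into (8); the remainders vanish in the limit by (7). For $1\le m\le n-1$, this yields
$$(t_{i_0}-t_{i_m})\psi(\mathbf i)+\sigma^2\sum_jw_j\big[\psi(j,\mathbf i)-\psi(\mathbf i,j)\big]+\psi(i_1,\dots,i_m)-\psi(i_0,\dots,i_{m-1})=0. \tag{9}$$

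**Step 4: solving the recursion.** For a polynomial $p$, let $\psi_p(\mathbf i)=p[t_{i_0},\dots,t_{i_m}]$ be its divided difference, with repeated nodes allowed. Then $\psi_p$ satisfies (9). Indeed, the sum over $j$ vanishes by symmetry, and the other terms form the usual recursion for divided differences.

Suppose that $\psi-\psi_p$ vanishes at lengths $m$ and $m+1$, where $1\le m\le n-1$. By (9), it takes the same value at $(i_0,\dots,i_{m-1})$ and at $(i_1,\dots,i_m)$, for all indices. Any tuple can be shifted into any other, so $\psi-\psi_p$ equals a constant $c'$ at length $m-1$. Adding $c't^{m-1}$ to $p$ removes this constant and changes nothing at greater lengths.

Start with $m=n-1$ and $p=0$, and descend. We obtain a polynomial $p$ of degree at most $n-2$ with $\psi(i)=p(t_i)$ for every $i$. For $n=1$ this holds at once with $p=0$.

**Step 5: contradiction.** Let $S=\sum_i\operatorname{sign}(\beta_i)P_i$, which is an orthogonal matrix. By Step 4 and (6),
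$$\chi(S)\to\sum_i\beta_ip(t_i)=0 .$$
On $\Gamma$, however, the bias bound gives $\|\Phi(g,H)-\alpha\phi(H_0)z\|\le\epsilon+\delta$. Since $\mathbb E\|z\|\le1$ and $\mathbb P(\Gamma)\to1$,
$$\chi(S)\ge\alpha\,\mathbb E[\mathbf 1_\Gamma\, z^\top\phi(H_0)Sz]-\epsilon-\delta\ \longrightarrow\ \alpha\sum_i\beta_i\phi(t_i)-\epsilon-\delta>0 .$$
The two limits are incompatible. ∎

### B.7 Proof of Thm. 3.1

Write $r_j=d^j/K^{\gamma_\star(j)}$. Since $\gamma_\star(j+1)\le\gamma_\star(j)+1$ and $K\le d$, we have $1\le r_1\le r_2\le\cdots$.

**Upper bound.** Choose $p(t)=\sum_{j<n}p_jt^j$ with $\|p-\phi\|_\infty\le\epsilon$.

- In the Gaussian design, output $\sum_jp_j\hat v_j$, with $s=d\max(a^2,b^2)$ in Thm. 4.2.
- With $R$ rounds, draw $j$ uniformly from $\{0,\dots,n-1\}$ and output $np_j\hat c_j$, with $k=\lfloor K/(4n)\rfloor\ge K/(8n)$ in Prop. 4.4.

Both estimators have mean $p(H)g$, and hence bias at most $\epsilon$. Both have second moment $O(r_n)$.

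**Lower bound.** Suppose that no constant $c$ works. Then there is a sequence of dimensions, budgets, designs and estimators with bias at most $\epsilon$ whose second moments satisfy $V/r_n\to0$. Testing on $H=tI$ shows that $V\ge(\|\phi\|_\infty-\epsilon)^2>0$. Since $r_n\le d^n$, it follows that $d\to\infty$, and eventually $V\le d^n$.

Replace each estimator by the one that draws a Haar orthogonal matrix $O$, runs on $x\mapsto F(Ox)$, and multiplies the output by $O$. The new estimator is equivariant and has the same design. Its bias and second moment are no larger.

Run it on the instance (3), with the parameters of Prop. 5.2. For a chain of length $m\in\{n-1,n\}$, Lems. B.4 and B.1(2) give $\|Y_{\mathbf i}z\|_{L^4}=O(1)$. By Lem. B.5 and Prop. 5.1,
$$|\chi(Y_{\mathbf i})|\le C\sqrt{V/r_{m+1}}+C\sqrt V\,\mathbb P(\Gamma^c)^{1/4}\le C\sqrt{V/r_n}+Cd^{n/2}\,\mathbb P(\Gamma^c)^{1/4}\longrightarrow0 .$$
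This contradicts Prop. 5.2. ∎
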